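# A Sharp Lower Limit on the Step-Size of the Equality-Constrained Distributed Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed quasi-Newton method for equality-constrained optimization (EC-DQN) of Shorinwa and Schwager takes damped Karush-Kuhn-Tucker (KKT) steps without projecting onto the constraints. We ask whether its constant step-size $\alpha$ can be *too small*. With BFGS updates it can, and we determine the threshold. For smooth, strongly convex objectives with condition number $\kappa$, and agents in agreement, the threshold is $(1+o(1))(\kappa-1)^2/8$ as $\kappa\to1$. Above it, and up to $\alpha=1$, the method converges linearly in every dimension and from every initialization. Below it, for every infeasible starting point and every initial matrix, there is an objective on which the method fails. Failure needs only two variables and one linear constraint, and occurs on every communication network. Once $\kappa$ exceeds an absolute constant, no step-size in $(0,1]$ guarantees convergence.

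## I. Introduction

A line search is hard to run over a network, so distributed quasi-Newton methods usually take a constant step-size. The standard advice is to choose it small. Convergence theorems support this advice by bounding the step-size from above.

EC-DQN [1] has a feature that calls the advice into question. It handles a constraint $Ax=b$ inside a KKT system and scales the *whole* KKT step by $\alpha$. When $\alpha<1$, an infeasible iterate therefore never becomes feasible: its residual is multiplied by $1-\alpha$ at each iteration. Every secant pair has a component normal to the constraint set, and the Hessian estimate is updated at full strength however small $\alpha$ is.

We show that this creates a competition between two rates. The error decays at rate $\alpha$. Meanwhile, small fluctuations in curvature can drive the Hessian estimate toward singularity at a rate of about $(\kappa-1)^2/8$, and a nearly singular estimate can later produce one very long step. Our contributions are the following.

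1. We prove global linear convergence for $(1+\varepsilon)(\kappa-1)^2/8\le\alpha\le1$ and $\kappa$ near one, with no assumption on the generated matrices (Theorem 1).
2. We prove failure for every $0<\alpha\le(1-\varepsilon)(\kappa-1)^2/8$ (Theorem 2). In particular, positive-definiteness of the estimates does not suffice for the convergence claim in [1, Theorem 3], whose proof is omitted there.
3. We deduce that no step-size in $(0,1]$ works for all problems with a large condition number (Corollary 1).

Section II reviews earlier work, Section III collects the tools we cite, and Section IV states the recurrence. Sections V and VI treat the two sides of the threshold, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

Analyses of quasi-Newton methods with gradient tracking commonly assume or enforce eigenvalue bounds on the estimates, and then take a sufficiently small step-size [1]–[3]. We study the BFGS update without such safeguards.

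For unconstrained convex problems, BFGS with a line search needs no eigenvalue bounds [4], [5], and explicit global rates are now known [6], [7]. Without a line search, Guo and Lewis [8] prove convergence of unit steps on quadratics, and Yu, Gao and Luo [9] obtain rates for adaptive steps. Our Lemma 1(a) is the trace and determinant argument of Byrd and Nocedal [5]. That argument leads to the order $(\kappa-1)^2$. The constant $1/8$ requires a new inequality coupling consecutive KKT steps.

For constrained problems, Han's global theory [10] assumes uniformly bounded and uniformly positive-definite matrices. The theory in [11], invoked in [1], is local. Byrd and Nocedal [12] analyze methods that update a reduced Hessian. The recent work [13] obtains global complexity bounds for a BFGS method with linear equality constraints by identifying it with unconstrained BFGS on the null space. That identification is unavailable when the iterates remain infeasible.

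Dai [14] and Mascarenhas [15] construct nonconvex counterexamples for BFGS, and Liu et al. [16] establish nonconvergence of DFP. From [14], [15] we borrow the strategy of prescribing iterates and gradients first and interpolating an objective afterwards. Our objectives are strongly convex, with condition number arbitrarily close to one. We know of no earlier sharp lower limit on the step-size of a method of this kind.

## III. Notation and Preliminaries

Norms are Euclidean, and $\Pi$ is the orthogonal projector onto $\ker A$. Constants in $O(\cdot)$ are absolute. The BFGS update of $B\succ0$ by a pair with $s^\top y>0$ is
$$B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.\tag{1}$$
It satisfies $B^+\succ0$, $B^+s=y$ and $\det B^+=\det B\cdot s^\top y/s^\top Bs$. We also use two classical results.

**Interpolation theorem** [17], [18]. Let finitely many points $x_i$, vectors $\gamma_i$ and numbers $\phi_i$ be given, and let $\Lambda>0$. There is a function $\phi$ with $\Lambda$-Lipschitz gradient, $\phi(x_i)=\phi_i$ and $\nabla\phi(x_i)=\gamma_i$ if and only if, for all $i,j$,
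$$\Big|\phi_j-\phi_i-\tfrac12(\gamma_i+\gamma_j)^\top(x_j-x_i)\Big|+\frac{\|\gamma_j-\gamma_i\|^2}{4\Lambda}\le\frac\Lambda4\|x_j-x_i\|^2.\tag{2}$$

**Chow–Rashevskii theorem** [19, Ch. 5]. Suppose that a family of smooth vector fields on a connected open set, together with its iterated Lie brackets, spans every tangent space. Then any two points are joined within the set by finitely many forward or backward flows of these fields.

## IV. Problem Formulation

A group of $N$ agents minimizes $f=\frac1N\sum_if_i$ subject to $Ax=b$, where $A$ has full row rank. Given a doubly-stochastic mixing matrix $W$, agent $i$ in EC-DQN computes
$$\begin{bmatrix}B_i&A^\top\\A&0\end{bmatrix}\begin{bmatrix}\Delta x_i\\\lambda_i\end{bmatrix}=-\begin{bmatrix}v_i\\Ax_i-b\end{bmatrix},\qquad x_i^+=\sum_jw_{ij}\Big(x_j+\alpha\sum_lw_{jl}\Delta x_l\Big),$$
$$v_i^+=\sum_jw_{ij}\big(v_j+\nabla f_j(x_j^+)-\nabla f_j(x_j)\big).$$
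It then applies (1) to $B_i$ with the pair $(x_i^+-x_i,\ v_i^+-v_i)$. Initially $v_i=\nabla f_i(x_i)$.

We study the method when the agents are in agreement, so that consensus errors play no part. This happens in two settings.

- The network is arbitrary, and the agents have the same objective and initialization.
- The objectives are arbitrary, $W=\frac1N\mathbf 1\mathbf 1^\top$, and the agents hold a common matrix after the first iteration. From then on they have a common iterate $x$, and $v_i=\nabla f(x)$.

In both settings every agent follows the recurrence below, where subscripts now count iterations:
$$\Pi B_k\Delta x_k=-\Pi\nabla f(x_k),\qquad A\Delta x_k=b-Ax_k,\qquad x_{k+1}=x_k+\alpha\Delta x_k.\tag{3}$$
Here $B_{k+1}$ is given by (1) with $s_k=\alpha\Delta x_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(x_k)$. We write $x^\star$ for the solution, $e_k=x_k-x^\star$ and $\rho=1-\alpha$. If $\Delta x_k=0$, then $x_k=x^\star$ and the method stops.

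**Assumption 1.** The function $f$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$.

Multiplying $f$ and $B_0$ by $2/(L+\mu)$ does not change the iterates. We may therefore assume that $f$ belongs to
$$\mathcal F_\delta=\{f:\ x\mapsto\nabla f(x)-x\text{ is }\delta\text{-Lipschitz}\},\qquad\delta=\frac{\kappa-1}{\kappa+1}.$$
In this notation the threshold is $\delta^2/2\sim(\kappa-1)^2/8$. The recurrence is also invariant under linear changes of variables, so $\kappa$ may be measured in any fixed Euclidean norm. In particular, every strictly convex quadratic can be treated with $\delta=0$.

## V. Convergence Above the Threshold

We measure the error of $B_k$ along the step by
$$h_k=\frac{s_k^\top B_ks_k}{\|s_k\|^2},\qquad\theta_k=\frac{\|B_ks_k-s_k\|}{\|s_k\|},\qquad p_k=\sqrt{\theta_k^2-(h_k-1)^2},$$
$$\omega_k=\frac{\|B_ks_k\|^2}{s_k^\top B_ks_k}-1-\ln h_k=h_k-1-\ln h_k+\frac{p_k^2}{h_k}\ \ge0 .$$
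The corresponding quantities for the secant pair are
$$a_k=\frac{s_k^\top y_k}{\|s_k\|^2}-1,\qquad\chi_k=\frac{\|y_k\|^2}{s_k^\top y_k}-1-\ln(1+a_k)\ \ge 0.$$
Let $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$, where $n$ is the dimension.

**Lemma 1** (One-step estimates). *Let $f\in\mathcal F_\delta$ with $\delta\le1/8$.*

(a) *For all $K$, $\sum_{k<K}\omega_k\le\psi(B_0)+2\delta^2K$.*

(b) *If $\omega_k\le1/40$, then $\theta_k^2\le\frac52\omega_k\le\frac1{16}$ and $\|\Delta x_k+e_k\|\le\frac43(\theta_k+\delta)\|e_k\|$.*

(c) *For all $k$, $\|\Delta x_k\|\le\big(1+(2+p_k)/h_k\big)\|e_k\|$.*

(d) *If $0<\alpha\le1$ and $\alpha\ge500\delta^2$, then $x_k\to x^\star$ R-linearly.*

*Proof.* See Appendix A. ∎

To replace $500$ by $1/2$, we double the weight of the determinant. The function $\Psi(B)=\operatorname{tr}B-2\ln\det B$ is nonnegative, and (1) gives
$$\Psi(B_{k+1})-\Psi(B_k)=P_k+Q_k,\qquad P_k=\chi_k-\ln(1+a_k),\quad Q_k=\ln h_k-\omega_k.\tag{4}$$
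The KKT equations produce a cancellation between $P_k$ and the *next* term $Q_{k+1}$. To state it, put $\xi_k=\|\Pi(B_k-I)s_k\|^2/\|s_k\|^2\le\theta_k^2$.

**Lemma 2** (Consecutive steps). *Let $f\in\mathcal F_\delta$, with $\delta$ sufficiently small and $\alpha\le500\delta^2$.*

(a) *If $\varsigma=\theta_k+\theta_{k+1}+\delta$ is sufficiently small, then*
$$P_k+Q_{k+1}\le\delta^2+\xi_k-\xi_{k+1}+O(\varsigma^3).$$

(b) *If $\omega_k\le4$, then $h_{k+1}\le1+\theta_k^2/(4h_k)+O(\delta)$.*

*Proof.* See Appendix B. ∎

By part (a), $\Psi$ gains at most about $\delta^2$ per iteration while the steps are accurate. The proof of the next theorem shows that multiplying the error by a factor $R$ costs at least about $2\ln R$ of this gain.

**Theorem 1** (Convergence). *For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and*
$$(1+\varepsilon)\,\delta^2/2\le\alpha\le1,$$
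*then (3) converges R-linearly to $x^\star$ for every dimension, every constraint $Ax=b$, every $f\in\mathcal F_\delta$, every $x_0$ and every $B_0\succ0$.*

*Proof.* See Appendix C. ∎

## VI. Failure Below the Threshold

We now take $x=(z,r)\in\mathbb R^2$, the constraint $r=0$, and $0<\alpha<1$. By symmetry, we may assume that an infeasible start has $r_0>0$. Then $r_k=\rho^kr_0$.

Write $\Delta x=-ru$ with $u=(m,1)$. The *state* is the triple $(m,G,\beta)$, where
$$G=\partial_zf(x)/r,\qquad\beta=\det B/(u^\top Bu)>0 .$$
We describe the next gradient difference by a *control* $(\eta,\nu)$:
$$y=-\alpha r\,(Y,\,1+\nu),\qquad Y=G-\rho\eta .$$
Thus $y-s=-\alpha rD$, where $D=(Y-m,\ \nu)$.

**Lemma 3** (Planar recurrence). *Suppose $\sigma=1+\nu+mY>0$, and put $q=\beta+Y^2/\sigma$. The next state is*
$$m^+=m+\frac\eta q,\qquad G^+=G+\alpha\eta,\qquad\beta^+=\beta\,\frac{\beta\sigma+Y^2}{\beta\sigma+(G^+)^2}.\tag{5}$$

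*Proof.* We have $\rho G^+=G-\alpha Y$, so $G^+=G+\alpha\eta=Y+\eta$. Put $w=(1,-m)$ and $\hat y=(Y,1+\nu)$. The matrix $B-Buu^\top B/u^\top Bu$ annihilates $u$, and comparing determinants shows that it equals $\beta ww^\top$. Hence $B^+=\beta ww^\top+\hat y\hat y^\top/\sigma$, so $B^+_{11}=q$ and $\det B^+=\beta\sigma$.

By (3), the first entry of $B^+u^+$ is $G^+$. This reads $Y+q(m^+-m)=G^+$, which gives $m^+$. The Gram determinant of $(1,0)$ and $u^+$ with respect to $B^+$ gives $q\,(u^+)^\top B^+u^+-(G^+)^2=\beta\sigma$, and the formula for $\beta^+$ follows. ∎

The mechanism is visible in (5). Near $(m,G,\beta)=(1,1,0)$, alternating the controls $\eta=\pm\zeta$ multiplies $\beta$ by about $1-\zeta^2$ per step. This requires only $\|y-s\|\approx\sqrt2\,\zeta\|s\|$. Near $m=0$, the control $Y=0$ makes the next step proportional to $r/\beta$.

It remains to move between these regions. Fix $0<\tau<1/2$, and call a control *gentle* if $\|D\|<\tau\|u\|$. For $\bar m\ge2$, define the connected open set
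$$U=\big\{(m,G):\ G>0,\ m<\bar m,\ |G-m|<\tfrac\tau2\sqrt{1+m^2}\big\}.$$
On $U$ we have $m>-\tau$. For small $\eta$, the map (5) extends smoothly to $\beta=0$.

**Lemma 4** (Steering). *Let $\mathcal X$ be $U\times(0,\infty)$ or $U\times\{0\}$. From any point of $\mathcal X$, any nonempty relatively open subset of $\mathcal X$ can be reached by finitely many gentle controls without leaving $\mathcal X$.*

*Proof.* The controls with $\nu\in\{0,\tau/2\}$ and $|\eta|$ small are gentle, uniformly on compact subsets of $\mathcal X$. For these controls, (5) has the form $\mathrm{id}+\eta X_\nu+O(\eta^2)$, where $X_\nu$ is a positive multiple of
$$E_1+\frac{G}{1+\nu+mG}\,E_2,\qquad E_1=(1,\alpha\beta,0),\quad E_2=(0,\alpha G,-2\beta).$$
Since $G>0$, the two fields $X_\nu$ span the same plane as $E_1,E_2$. On $U\times\{0\}$ this is the whole tangent plane. For $\beta>0$, the bracket $[E_1,E_2]=(0,\alpha(\alpha+2)\beta,0)$ supplies the third direction.

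The Chow–Rashevskii theorem gives a path of flows into the target set. Steps of (5) with small $\eta$ of the appropriate sign form a consistent one-step discretization of these flows, and so approximate the path uniformly. ∎

**Lemma 5** (One excursion). *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that the following holds whenever $\delta\le\delta_0$ and $0<\alpha\le(1-\varepsilon)\delta^2/2$. Let $f\in\mathcal F_\delta$ have Hessian $I$ near its solution, and suppose that its iterates converge to that solution from an infeasible start. Then, for any $K$ and $R>0$, there is $\tilde f\in\mathcal F_\delta$ such that:*

- *$\tilde f$ has Hessian $I$ near its own solution;*
- *$\sup\|\nabla\tilde f-\nabla f\|\le1/R$, and $\nabla\tilde f=\nabla f$ at $x_0,\dots,x_K$;*
- *from the same initialization, some iterate for $\tilde f$ has norm greater than $R$.*

*Proof.* See Appendix D. ∎

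**Theorem 2** (Failure). *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and*
$$0<\alpha\le(1-\varepsilon)\,\delta^2/2 .$$
*Consider one linear constraint in $\mathbb R^2$. For every infeasible $x_0$ and every $B_0\succ0$, there is $f\in\mathcal F_\delta$ for which (3) does not converge to the solution.*

*Proof.* After a rigid motion, the constraint is $r=0$. Start with $f^{[0]}=\frac12\|x\|^2$. If the iterates for $f^{[j]}$ do not converge to its solution, we are done. Otherwise obtain $f^{[j+1]}$ from Lemma 5, with $R=2^j$ and with $K$ beyond all the excursions already constructed.

If this process never stops, the gradients converge uniformly to the gradient of some $f\in\mathcal F_\delta$. The run for $f$ contains every one of the excursions, so it is unbounded. ∎

**Remark 1.** Giving every agent this objective and initialization makes EC-DQN fail on every network. The local objectives are smooth, strongly convex and coercive, the curvature condition always holds, and all estimates are positive-definite. These are the hypotheses stated for EC-DQN in [1]. An implementation that also enforces an eigenvalue floor, as [1] assumes for its unconstrained method, follows a different recurrence and is not covered.

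**Remark 2.** The objectives above have Lipschitz gradients, but need not have continuous Hessians. However, Lemma 1(d) allows us to apply Lemma 5 once to $\frac12\|x\|^2$, and finitely many iterates depend continuously on the gradient. Mollification therefore gives $C^\infty$ members of $\mathcal F_\delta$, with gradients uniformly close to the identity map, on which a fixed initialization produces arbitrarily large iterates.

**Corollary 1** (No safe step-size). *There is $\kappa_1$ such that, for every $\alpha\in(0,1]$, (3) fails from some initialization on a planar problem with condition number at most $\kappa_1$.*

*Proof.* Theorem 2 covers all $\alpha\le\alpha_1$, for some absolute $\alpha_1>0$. For $\alpha>\alpha_1$, choose positive $g_0,g_1,z_0,z_1$ with
$$g_0+g_1=z_0+z_1=1,\qquad g_0-g_1=\alpha^2g_0g_1,\qquad z_0-z_1=\alpha g_0 .$$
Then $g_0\le5/8$ and $z_1\ge3/16$. Let $F'$ be odd and continuous, with slope $g_1/z_1\ge1$ on $[0,z_1]$ and slope $\alpha g_1\le1$ beyond $z_1$. Then $F'(z_i)=g_i$.

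The objective $F(z)+r^2/2$ has condition number $1/(\alpha z_1)\le16/(3\alpha_1)$. From $x_0=(z_0,0)$ and $B_0=I$, the secant slopes alternate between $\alpha g_1$ and $1$, and the first coordinate cycles through $z_0,z_1,-z_0,-z_1$. ∎

## VII. Conclusion

Damping the entire KKT step places a lower limit on the step-size of EC-DQN with BFGS updates. The limit is asymptotic to $(\kappa-1)^2/8$, and two variables already realize the worst case. The failure result holds on every network, while the convergence result assumes that the agents are in agreement. We have not determined the threshold for fixed $\kappa$, the effect of consensus errors above it, or its analogue for DFP updates.

## Appendix A: Proof of Lemma 1

We drop the index $k$ where possible.

(a) By (1), $\psi(B_{k+1})-\psi(B_k)=\chi_k-\omega_k$. The inequality $\ln t\ge1-1/t$ gives
$$\chi_k\le\frac{\|y-s\|^2}{s^\top y}\le\frac{\delta^2}{1-\delta}\le2\delta^2 .$$
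Sum over $k$ and use $\psi\ge0$.

(b) Since $h-1-\ln h\ge(h-1)^2/(2\max\{1,h\})$, we have $\theta^2\le2\max\{1,h\}\,\omega$. If $\omega\le1/40$, then $h\le5/4$, which proves the first claim.

By (3), $\Delta x+e\in\ker A$. Since $\Pi\nabla f(x^\star)=0$,
$$\Delta x+e=\Pi(I-B)\Delta x-\Pi\big(\nabla f(x)-\nabla f(x^\star)-e\big).$$
Hence $\|\Delta x+e\|\le\theta\|\Delta x+e\|+(\theta+\delta)\|e\|$, and the second claim follows from $\theta\le1/4$.

(c) Splitting $\Delta x$ with $\Pi$ gives
$$h\|\Delta x\|^2=-\Delta x^\top\Pi\nabla f(x)-e^\top(I-\Pi)B\Delta x\le(2+h+p)\,\|\Delta x\|\,\|e\| .$$

(d) If $\omega\le1/40$, part (b) gives $\|e^+\|\le(1-\alpha/2)\|e\|$. In general, $1/h\le\exp(1+\omega)$ and $p/h\le\sqrt{\omega/h}\le\exp\omega$. Part (c) therefore gives $\|e^+\|\le\exp(2.2+\omega)\|e\|$. In both cases $\|e^+\|\le\exp(-\alpha/2+109\,\omega)\|e\|$. By (a),
$$\|e_K\|\le\|e_0\|\exp\big(109\,\psi(B_0)-(\alpha/2-218\,\delta^2)K\big).\qquad∎$$

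## Appendix B: Proof of Lemma 2

Put $u=-\Delta x_k/\|\Delta x_k\|$ and $u^+=-\Delta x_{k+1}/(\rho\|\Delta x_k\|)$. Write $B=B_k$, $B^+=B_{k+1}$, $\hat y=B^+u$ and $d=u^+-u$. The residual $Ax-b$ is multiplied by $\rho$ at each step, and the gradient changes by $y_k$. So (3) gives
$$d\in\ker A,\qquad\rho\,\Pi B^+u^+=\Pi Bu-\alpha\,\Pi\hat y .\tag{6}$$
The vector $D=\hat y-u$ has norm at most $\delta$.

(a) Let $E=Bu-u$ and $E^+=B^+u^+-u^+$. Then (6) becomes
$$\rho\,(d+\Pi E^+)=\Pi E-\alpha\,\Pi D .\tag{7}$$
Since $\|E^+\|\le\theta_{k+1}(1+\|d\|)$, both $d$ and $E^+$ are $O(\varsigma)$. Symmetry of $B^+$ gives $u^\top E^+=D^\top u^+$. Decompose along and orthogonally to $u$, with $a=a_k$:
$$D=au+D_\perp,\qquad d=tu+d_\perp,\qquad E^+=\big(a+O(\varsigma^2)\big)u+E_\perp .$$
Below, $\simeq$ denotes equality up to $O(\varsigma^3)$. First,
$$h_{k+1}-1=\frac{D^\top u^++d^\top E^+}{\|u^+\|^2}\simeq a+d_\perp^\top(D_\perp+E_\perp).$$
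Also $\chi_k\simeq a^2/2+\|D_\perp\|^2$ and $\omega_{k+1}\simeq a^2/2+\|E_\perp\|^2$. Therefore
$$P_k+Q_{k+1}\simeq d_\perp^\top(D_\perp+E_\perp)+\|D_\perp\|^2-\|E_\perp\|^2 .$$
Next, (7) and $\alpha=O(\delta^2)$ give
$$\xi_k-\xi_{k+1}\simeq\|d\|^2+2d^\top E^+\simeq t^2+2at+\|d_\perp\|^2+2d_\perp^\top E_\perp .$$
Subtracting,
$$P_k+Q_{k+1}-(\xi_k-\xi_{k+1})\simeq\|D\|^2-(t+a)^2-\|E_\perp\|^2-d_\perp^\top(d_\perp+E_\perp-D_\perp).\tag{8}$$
Finally, $B^+d=d+E^+-D$, so the Cauchy–Schwarz inequality for $B^+$ yields
$$t^2+d_\perp^\top(d_\perp+E_\perp-D_\perp)\simeq d^\top B^+d\ \ge\ \frac{(\hat y^\top d)^2}{\hat y^\top u}\simeq t^2 .$$
The right side of (8) is thus at most $\delta^2+O(\varsigma^3)$.

(b) Taking the inner product of (6) with $d$ and rearranging gives
$$\rho\,h_{k+1}\|u^+\|^2+h_k-\alpha(1+a_k)=\big(Bu+(\rho-\alpha)\hat y\big)^\top u^+ .$$
If $\omega_k\le4$, then $h_k$, $1/h_k$ and $\|Bu\|$ are $O(1)$. In particular, $h_k>\alpha(1+a_k)$ for small $\delta$. Apply the arithmetic-geometric mean inequality on the left and the Cauchy–Schwarz inequality on the right:
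$$h_{k+1}\le\frac{\|Bu+(\rho-\alpha)\hat y\|^2}{4\rho\,(h_k-\alpha(1+a_k))}=\frac{\|Bu+u\|^2}{4h_k}+O(\delta)=1+\frac{\theta_k^2}{4h_k}+O(\delta).\qquad∎$$

## Appendix C: Proof of Theorem 1

By Lemma 1(d), we may assume $\alpha\le500\delta^2$. We may also assume that the method does not stop. Fix a large integer $M$, depending only on $\varepsilon$. Let $\delta$ be sufficiently small in terms of $M$, and in particular $\delta\le M^{-M-1}$. The letter $C$ denotes constants that may depend on the initialization but not on $K$.

**Step 1: separating the scales.** Fix $K$. By Lemma 1(a),
$$\Sigma:=\sum_{k\le K}\omega_k\le C+2\delta^2K .$$
For some $j\in\{1,\dots,M\}$, the terms lying in $(M^{-j-1},M^{-j}]$ sum to at most $\Sigma/M$. Call an index $k\le K$ *large* if $\omega_k>M^{-j}$, and *small* otherwise. A small index adjacent to a large one is a *boundary* index.

At a boundary index, $\omega_k$ either lies in the selected interval or is at most $1/M$ times its value at a large neighbor. Also, there are at most $M^M\Sigma$ large indices. Hence
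$$\sum_{k\text{ boundary}}\omega_k\le\frac{3\Sigma}M,\qquad\delta\cdot\#\{k\text{ large}\}\le\frac\Sigma M.\tag{9}$$

**Step 2: large indices.** Let $\ell_k^\pm=\max\{\pm\ln h_k,0\}$. For large $k$, define
$$c_k=\begin{cases}\ell_k^-+\omega_k/2,&\omega_k\le4,\\2,&\omega_k>4,\end{cases}\qquad2\mathcal D_k=\ell_k^-+\omega_k-c_k-\tfrac14\omega_k\mathbf 1_{\{h_k>1\}}.$$
Since $\ell_k^-\le1+\omega_k$, we have $0\le c_k\le7$. Since $c_k\le\ell_k^-+\omega_k/2$, we have $\mathcal D_k\ge\omega_k/8$. We claim that
$$\ell_{k+1}^+\le c_k+\tfrac14\omega_{k+1}\mathbf 1_{\{h_{k+1}>1\}}+O(\delta).\tag{10}$$
If $\omega_k>4$, this follows from $\ln h\le2+\frac14(h-1-\ln h)$. If $\omega_k\le4$, use Lemma 2(b) together with
$$\ln\Big(1+\frac{\theta^2}{4h}\Big)\le\ln\frac{(1+h)^2}{4h}+\frac{p^2}{4h}.$$
The logarithm on the right is at most $-\ln h$ for $h\le1$. For $h\ge1$ it is at most $\frac12(h-1-\ln h)$, by differentiation. This proves (10).

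We next bound the growth of the error at a large index. If $h_k\le1$, then $\mathcal D_k\ge\ell_k^-+p_k^2/2-4$, and the factor in Lemma 1(c) is at most $(3+p_k)\exp\ell_k^-$. If $h_k>1$, that factor is at most $3+\sqrt{\omega_k}$. In both cases it is $O(\exp\mathcal D_k)$. Since $\mathcal D_k\ge M^{-M}/8$ and $\alpha\le500\delta^2$, for small $\delta$ we obtain
$$\frac{\|e_{k+1}\|}{\|e_k\|}\le1+O(\alpha)\exp\mathcal D_k\le\exp(\mathcal D_k-\alpha).\tag{11}$$

**Step 3: summation.** By (4), $\Psi\ge0$ and $P_k=O(\delta)$,
$$-C\le\sum_{k=0}^{K-1}(P_k+Q_{k+1}).$$
We bound each term according to the types of $k$ and $k+1$.

| $k$ | $k+1$ | Upper bound on $P_k+Q_{k+1}$ | Reason |
|---|---|---|---|
| small | small | $\delta^2+\xi_k-\xi_{k+1}+O(M^{-1/2})(\omega_k+\omega_{k+1}+\delta^2)$ | Lemmas 1(b), 2(a) |
| small | large | $-2\mathcal D_{k+1}-c_{k+1}+O(\omega_k+\delta)$ | Lemmas 1(b), 2(b) |
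| large | large | $-2\mathcal D_{k+1}-c_{k+1}+c_k+O(\delta)$ | (10) |
| large | small | $c_k+O(\delta)$ | (10) |

The terms $c_k$ telescope to at most $7$. The terms $\xi_k$ telescope along each run of small indices, leaving at most the value $\xi_k\le\frac52\omega_k$ at the first index of the run. That index is $0$ or a boundary index. Using (9) and the bound on $\Sigma$,
$$\sum_{1\le k\le K,\ k\text{ large}}\mathcal D_k\le\Big(\frac12+O(M^{-1/2})\Big)\delta^2K+C .$$
At a small index, Lemma 1(b) gives $\|e_{k+1}\|\le\big(1-\alpha+O(M^{-1/2})\alpha\big)\|e_k\|$. Combining this with (11),
$$\ln\frac{\|e_{K+1}\|}{\|e_1\|}\le-\Big[\big(1-O(M^{-1/2})\big)\alpha-\Big(\frac12+O(M^{-1/2})\Big)\delta^2\Big]K+C .$$
Since $\alpha\ge(1+\varepsilon)\delta^2/2$, the bracket is positive for $M$ large enough. ∎

## Appendix D: Proof of Lemma 5

Set $\zeta^2=(1-\varepsilon/2)\delta^2/2$, so that $\alpha\le(1-\varepsilon/2)\zeta^2$. Choose $\iota\in(0,1/80]$, depending only on $\varepsilon$, such that
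$$(1+\iota)^2\big((1+\iota)\sqrt2+80\iota\big)\zeta\le\delta .\tag{12}$$
Put $\tau=\iota\zeta$ and $w_0=\lceil1/\iota\rceil$. Throughout, $\zeta$ is sufficiently small in terms of $\varepsilon$.

We will use cutoff functions. There is $\Gamma=\Gamma(\iota)>1$ such that, for any center $x_c$ and radius $R_0$, some smooth $\vartheta:\mathbb R^2\to[0,1]$ equals $1$ within distance $R_0$ of $x_c$, vanishes beyond distance $\Gamma R_0$, and satisfies
$$2\|\nabla\vartheta\|\,\|x-x_c\|+\tfrac12\|\nabla^2\vartheta\|\,\|x-x_c\|^2\le\iota .$$
A slowly varying function of $\ln\|x-x_c\|$ has these properties. Suppose a function and its gradient vanish at $x_c$. By the product rule, multiplying it by $\vartheta$ or $1-\vartheta$ increases the Lipschitz constant of its gradient by a factor of at most $1+\iota$.

**Step 1: the starting index.** The tail of the given run is a run for a quadratic with Hessian $I$. Lemma 1(a),(b) with $\delta=0$ gives
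$$\theta_k\to0,\qquad\Delta x_k=-e_k+o(\|e_k\|),\qquad e_{k+1}=\rho e_k+o(\|e_k\|).$$
Also $e_k\neq0$, because $r_k>0$. Fix $w_1$ with $\rho^{-w_1}>8\Gamma$. Take $k_0>K$ large, and put $k_1=k_0-w_1$ and $R_0=4\|e_{k_0}\|$. After reflecting $z$ if necessary, $G_{k_0}\ge0$. For large $k_0$, the following hold.

- The closed disc $\mathcal B$ of radius $\Gamma R_0$ about $x_{k_0}$ is as small as we wish, and lies in the open set where $\nabla^2f=I$.
- The iterates before $x_{k_1}$ lie outside $\mathcal B$.
- We have $|G_{k_0}-m_{k_0}|\le\theta_{k_0}\|u_{k_0}\|<\frac\tau2\|u_{k_0}\|$, and hence $m_{k_0}>-\tau$.
- We have $m_k>-1$ for $k_1\le k\le k_0$, because these steps have nearly the same direction.

Define $U$ with $\bar m=|m_{k_0}|+2$. The state at $k_0$ lies in $U\times(0,\infty)$ unless $G_{k_0}=0$. In that case, one gentle control with small $\eta>0$ brings it there.

**Step 2: the controls.** From index $k_0$ on, we prescribe the gradient differences in three phases. The *idle* control $(0,0)$ is gentle on $U$ and leaves the state unchanged.

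*Approach.* By Lemma 4, steer to within $\zeta^3$ of $(1,1,0)$, with $\beta>0$. Then apply $w_0$ idle controls.

*Oscillation.* Apply the entry control $(-\zeta/2,\zeta)$. By (5), it leads to $(m,G)=(1-\zeta,1)+O(\zeta^2)$ with $\beta=O(\zeta^3)$. Now repeat the following two steps $J$ times.

1. Apply $(\zeta,-2\zeta)$. Then $Y_1=G-\rho\zeta$, $\sigma_1=2-4\zeta+O(\zeta^2)$ and $q_1=\frac12+O(\zeta^2)$. The new state is $(m',G+\alpha\zeta,\beta')$, with $m'=1+\zeta+O(\zeta^2)$.
2. Apply $\eta=-\zeta$, so that $Y_2=G+\zeta$. Choose $\nu$ so that $q_2=q_1$. This means $\sigma_2=Y_2^2/(q_1-\beta')=2+4\zeta+O(\zeta^2)$, and hence $\nu=2\zeta+O(\zeta^2)$.

These two steps return $(m,G)$ *exactly* to its previous value. Since $Y_1Y_2=G(G+\alpha\zeta)-\rho\zeta^2$, they multiply $\beta$ by
$$\Big(\frac{Y_1Y_2}{G(G+\alpha\zeta)}\Big)^2+O(\beta)=1-2\zeta^2+O(\zeta^3)\ \le\ \lambda:=1-2\zeta^2+\tfrac\varepsilon2\zeta^2\ <\ \rho^2 .\tag{13}$$
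In particular $\beta$ decreases, so the estimates are uniform in $J$. Finish with the exit control $(\zeta/2,-\zeta)$, which gives $(m,G)=(1,1)+O(\zeta^2)\in U$.

*Release.* As $J\to\infty$, the exit state tends to a point of $U\times\{0\}$. From that point, fix $w_0$ idle controls followed by gentle controls that reach $|m|<\tau$, using Lemma 4. For large $J$, by continuity, the same controls are gentle for the actual state and keep $(m,G)$ in $U$. They end with $|m|<\tau$, with $G$ bounded away from zero, and with $\beta\le C\lambda^J$, where $C$ is independent of $J$.

Now apply the gentle control with $Y=0$ and $\nu=0$, and let $k_2$ be the index reached. By (5),
$$m_{k_2}=m+\frac{G}{\rho\beta}.$$
The residual $r_{k_2}$ is a fixed multiple of $\rho^{2J}$. By (13), $\|s_{k_2}\|\ge\alpha r_{k_2}|m_{k_2}|\to\infty$ as $J\to\infty$.

All prescribed steps have $-1<m_k<\bar m$. So $x_{k_0},\dots,x_{k_2}$ lie within distance
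$$r_{k_0}\sqrt{1+\bar m^2}\le3\|\Delta x_{k_0}\|<R_0$$
of $x_{k_0}$. Fix $J$ so large that $\|x_{k_2+1}\|>R$.

**Step 3: interpolation.** We need a perturbation of $f$ whose gradient at $x_k$ is $\gamma_k$ for $k_1\le k\le k_2$, where
$$\gamma_k=0\quad(k\le k_0),\qquad\gamma_{k+1}-\gamma_k=-\alpha r_kD_k\quad(k\ge k_0).$$
Define vectors $V_k$ as follows. Before the entry control, $V_k=(0,0)$. After it, $V_k$ alternates between $(\frac14,\frac12)$ and $(\frac14,-\frac12)$, beginning and ending with the former. After the exit control, $V_k=(\frac12,0)$. The formulas of Step 2 show that $D_k=2\zeta(V_{k+1}-V_k)+O(\zeta^2)$ throughout the oscillation phase. Split
$$\gamma_k=\gamma_k'+\gamma_k'',\qquad\gamma_k'=-2\zeta\alpha r_kV_k .$$
All other controls are gentle, so $\|\gamma''_{k+1}-\gamma''_k\|\le2\tau\|s_k\|$ for every $k$.

We interpolate the two sequences separately. In each case we assign function values by the trapezoidal rule along the steps, starting from zero. Fix $i<j$, and put $d=\|x_j-x_i\|$. The directions $(m_k,1)$ lie in an angle of $135^\circ$, so $\sum_{k=i}^{j-1}\|s_k\|\le3d$. If the gradients with indices in $[i,j]$ have diameter at most $6\tau d$, then the first term of (2) is at most $18\tau d^2$. Hence:

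$(\ast)$ *Condition (2) holds for any such pair, with any $\Lambda\ge80\tau$.*

This covers every pair for $\gamma''$, with $\Lambda''=80\tau$. For $\gamma'$, take $\Lambda'=(1+\iota)\sqrt2\,\zeta\ge80\tau$. There are three cases.

- *No step between $i$ and $j$ belongs to the oscillation phase.* Then $V_k$ is constant, the increments of $\gamma'$ are $O(\alpha\zeta)\|s_k\|$, and $(\ast)$ applies.
- *We have $j-i\ge w_0$.* Then $d\ge r_i-r_j\ge\alpha r_iw_0/2$. The diameter is at most $3\zeta\alpha r_i\le6\tau d$, and $(\ast)$ applies.
- *Otherwise,* $w=j-i<w_0$, and the idle controls ensure that $m_k=1+O(\zeta)$ for $i\le k<j$.

In the last case, divide positions by $\sqrt2\,\alpha r_i$ and gradients by $2\zeta\alpha r_i$. This turns $\Lambda'$ into $1+\iota$. Up to an error that tends to zero uniformly with $\zeta$, the points are now unit-spaced along the direction $-(1,1)$, and the gradients are $-V_k$.

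The four values of $V_k$ have diameter $1$, and width $1/\sqrt2$ in that direction. For these limiting data and $\Lambda=1$, the left side of (2) is therefore at most
$$\frac{w-1}{\sqrt2}+\frac14\ \le\ \frac{w^2}4\qquad(w=1,2,3,\dots).$$
So (2) holds strictly for $\Lambda=1+\iota$. There are finitely many limiting configurations, so (2) holds for the actual data when $\zeta$ is small.

Adding the two interpolants gives a function $\phi$ with $\nabla\phi(x_k)=\gamma_k$ and with a $(\Lambda'+\Lambda'')$-Lipschitz gradient. Both $\phi$ and $\nabla\phi$ vanish at $x_{k_1},\dots,x_{k_0}$.

**Step 4: localization.** Multiply $\phi$ by the cutoff with center $x_{k_0}$ and radius $R_0$, obtaining $\phi_1$. This function is supported in $\mathcal B$. Its gradient is $\gamma_k$ at $x_k$ for $k_0\le k\le k_2$, and zero at all earlier iterates.

The function $f+\phi_1$ belongs to $\mathcal F_\delta$ by (12). Its constrained minimizer $\bar x$ lies in $\mathcal B$, since otherwise it would equal $x^\star\in\mathcal B$. Let $T$ be the affine Taylor polynomial of $\phi_1$ at $\bar x$. Take a cutoff $\vartheta$ centered at $\bar x$, supported in a tiny disc on which $\nabla^2f=I$ and which avoids the infeasible points $x_0,\dots,x_{k_2}$. Put
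$$\tilde f=f+T+(1-\vartheta)(\phi_1-T).$$

By (12), $\tilde f-f$ has a $\delta$-Lipschitz gradient. It is supported where $\nabla^2f=I$, so $\tilde f\in\mathcal F_\delta$. Its support is arbitrarily small for large $k_0$, which gives $\sup\|\nabla\tilde f-\nabla f\|\le1/R$. The solution for $\tilde f$ is $\bar x$, and $\nabla^2\tilde f=I$ near it. Finally, $\nabla\tilde f$ agrees with $\nabla f$ at $x_0,\dots,x_{k_0}$ and realizes all the prescribed controls. The run for $\tilde f$ therefore reaches $x_{k_2+1}$, whose norm exceeds $R$. ∎
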